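\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tA}{\tilde A}
\newcommand{\tC}{\tilde C}
\newcommand{\Ob}{\mathcal O}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{A short convergence proof for moving horizon partition-based state estimation, with two corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the noise-free convergence theorem of Farina, Ferrari-Trecate and Scattolini for the moving horizon estimators PMHE1, PMHE2 and PMHE3. For the first two, a short argument shows that the cost of the true trajectory is a Lyapunov function, without transit costs or an auxiliary Kalman filter. The claim on PMHE1 is proved under its original hypotheses. So is the claim on PMHE2 with constant noise weights, where detectability can replace the Schur condition. The remaining claims are false as stated, and counterexamples are given. They are proved in corrected form: for PMHE2 with updated noise weights, under a variance bound that a change of scaling guarantees, and for PMHE3, under a Schur condition on a different matrix.
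\end{abstract}

\section{Introduction}
When a large plant is split into coupled subsystems, its state can be reconstructed by local estimators that exchange information, each in charge of one subsystem. Schemes of this kind have been built from Kalman filters \cite{FC}, from invariant sets \cite{RRF}, and from Moving Horizon Estimation (MHE), which handles state constraints directly. Some MHE schemes iterate several times per sampling period in order to approach the centralized estimate \cite{SM,LBQY}. Others solve a single local problem per period. The algorithms PMHE1, PMHE2 and PMHE3 of Farina, Ferrari-Trecate and Scattolini belong to the second group. They were introduced in \cite{FFS10} and revised in \cite{FFS}, whose Theorem~1 gives a convergence condition for each of them.

The proof in \cite{FFS}, the only one we know for the revised algorithms, adapts the centralized analysis of \cite{RRL} and goes through twelve lemmas. It accumulates the optimal costs and bounds them by constrained transit costs. These are compared with unconstrained transit costs, which are computed with the help of a Kalman filter. Accumulated costs are also used for the related estimator of \cite{LY}.

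In this note we only look at the segment joining the optimal trajectory to the true one. Along it the cost is a quadratic polynomial in one variable. Its leading coefficient turns out to dominate the cost of the true trajectory at the next instant, and convergence follows.

The ingredients are classical. The inequality given by the segment is the Pythagorean inequality for convex projections. It appears in \cite[Appendix~A]{FFS}, following \cite{RRL}, as a tool for comparing transit costs. For centralized MHE, comparison with the true trajectory is used in \cite{ABB}, projection inequalities in \cite{GGE}, and Lyapunov functions in \cite{Sch}. Our bounds on the coupling terms and the last step for PMHE1 follow \cite{FFS}, and are proved here again. The simplification consists in joining these pieces directly, so that no value function has to be defined or computed.

The theorem of \cite{FFS} cannot be proved in its entirety, because two of its claims are false. The claim on PMHE2 with updated weights relies on a variance bound that may fail, and the claim on PMHE3 fails under each of its two alternative hypotheses. We give counterexamples and corrected statements for both. All the other claims are proved at full strength.

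\medskip\noindent\textbf{Notation.}
We write $\|z\|_S^2=z^TSz$, while $\|\cdot\|$ is the Euclidean or spectral norm. Parentheses $(z_1,\dots,z_k)$ stack blocks in a column, and $\mathcal T(G_1,\dots,G_k)$ is the block lower triangular Toeplitz matrix with first block column $(G_1,\dots,G_k)$. For $F$ of full column rank, $F^\dagger=(F^TF)^{-1}F^T$. A matrix is Schur if its spectral radius is less than one. The symbol $o(1)$ denotes a sequence vanishing as $t\to\infty$, and $\mathbf 1$ is the vector of ones. A star never denotes an adjoint.

\section{Partitioned systems}
As in \cite{FFS}, convergence is studied for data generated without noise:
\begin{equation}\label{sys}
x_{t+1}=Ax_t,\qquad y_t=Cx_t,\qquad x_t\in\mathbb X=\mathbb X_1\times\dots\times\mathbb X_M\quad\text{for all }t\ge0,
\end{equation}
where the sets $\mathbb X_i\subseteq\mathbb R^{n_i}$ are convex. The vectors $x_t$ and $y_t$ stack the states and outputs of the $M$ subsystems, so that $C$ is the matrix $\mathbf C^\sharp$ of \cite{FFS}. The superscript $[i]$ refers to subsystem $i$. We split
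\[
A=A^*+\tA,\qquad C=C^*+\tC,
\]
where $A^*$ and $C^*$ are the block diagonal parts. The $i$-th block rows of $\tA$ and $\tC$ are $\tA^{[i]}$ and $\tC^{[i]}$, and their blocks are $A_{il}$ and $C_{il}$, which vanish for $i=l$. Let $m_x^{[i]}$ and $\nu_x^{[i]}$ count the nonzero blocks in the $i$-th block row and block column of $\tA$, respectively. Define $m_y^{[i]}$ and $\nu_y^{[i]}$ in the same way from $\tC$.

For a horizon $N\ge1$, let $\Ob_N=(C,CA,\dots,CA^{N-1})$, and let $\Ob_N^*$ be the same matrix for the pair $(A^*,C^*)$.

\begin{assumption}\label{obs}
The subsystems are observable and $N$ is at least their largest observability index. Equivalently, $\Ob_N^*$ has full column rank.
\end{assumption}

\section{The three partition-based algorithms}
This section only restates the algorithms of \cite{FFS}. The $M$ local problems solved at a given time are independent, so we describe their sum.

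\subsection{Transmission models and estimation problems}
In the problem solved at time $t\ge N$, the index $j$ refers to the instant $t-N+j$. The argument $t$ is omitted when no confusion can arise. The data are the outputs and the previous estimates $\tilde x_0,\dots,\tilde x_{N-1}$. A trajectory $\hat x=(\hat x_0,\dots,\hat x_N)$ has residuals
\[
\hat w_j=\hat x_{j+1}-A^*\hat x_j-\tA\tilde x_j,\qquad
\hat v_j=y_{t-N+j}-C^*\hat x_j-\tC\tilde x_j,\qquad 0\le j<N.
\]
PMHE1 and PMHE2 minimize, over $\hat x\in\mathbb X^{N+1}$, the cost
\begin{equation}\label{cost}
J(\hat x)=\|\hat x_0-\tilde x_0\|^2_{\Pi_0^{-1}}+\sum_{j=0}^{N-1}\Big(\|\hat w_j\|^2_{Q_j^{-1}}+\|\hat v_j\|^2_{R_j^{-1}}\Big).
\end{equation}
PMHE3 has no state constraints. It imposes $\hat w_j=0$ and minimizes $\mu\|\hat x_0-\tilde x_0\|^2+\sum_{j<N}\|\hat v_j\|^2$, where $\mu\ge0$. We have dropped a factor $1/2$ and an additive constant from the costs of \cite{FFS}. As is done there, we take the minima to be attained, which is automatic if $\mathbb X$ is closed.

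From now on $\hat x(t)$ denotes the minimizer. The data for the next problem are
\[
\tilde x_j(t+1)=\hat x_{j+1}(t)\quad\text{(PMHE1)},\qquad
\tilde x_j(t+1)=A^j\hat x_1(t)\quad\text{(PMHE2, PMHE3)}.
\]
The initial guesses are arbitrary, subject to $\tilde x_j=A^j\tilde x_0$ for PMHE2 and PMHE3.

\subsection{The weights $Q_j$ and $R_j$}
The matrices $\Pi_j$, $Q_j$, $R_j$, which carry the subscript $t-N+j/t-1$ in \cite{FFS}, are block diagonal, symmetric and positive definite. Given constant block diagonal matrices $Q,R>0$, two choices are available.
\begin{enumerate}[(I)]
\item \emph{Updated weights:}
\[
Q_j^{[i]}=Q^{[i]}+\tA^{[i]}\Delta_x\Sigma_j(\tA^{[i]})^T,\qquad
R_j^{[i]}=R^{[i]}+\tC^{[i]}\Delta_y\Sigma_j(\tC^{[i]})^T,
\]
where $\Delta_x=\diag(\nu_x^{[l]}I_{n_l})$ and $\Delta_y=\diag(\nu_y^{[l]}I_{n_l})$. For PMHE1, $\Sigma_j=\Pi_j$. For PMHE2, $\Sigma_j=A^j\Pi_0(A^j)^T+\sum_{h=0}^{j-1}A^hQ(A^h)^T$.
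\item \emph{Constant weights:} $Q_j=Q$ and $R_j=R$.
\end{enumerate}
The updated weights are presented in \cite{FFS} as upper bounds on variances, that is,
\begin{equation}\label{var}
Q_j\ge Q+\tA\Sigma_j\tA^T,\qquad R_j\ge R+\tC\Sigma_j\tC^T\qquad\text{for all $j$ and $t$}.
\end{equation}
For PMHE2 this may fail (see Section~\ref{ex2}). What is true is the following.

\begin{lemma}\label{lemvar}
With choice (I), the bounds \eqref{var} always hold for PMHE1. They hold for PMHE2 if $\Delta_x$ and $\Delta_y$ are replaced by $MI$.
\end{lemma}

\subsection{The conditions on $\Pi_j$}
The matrices $\Pi_j$ must satisfy an inequality between two matrices $\mathcal P$ and $W$, both built from the weights of a single problem. Let
\[
\Pi^*=Q_0+A^*\bar\Pi(A^*)^T,\qquad \bar\Pi=\big(\Pi_0^{-1}+(C^*)^TR_0^{-1}C^*\big)^{-1}.
\]
For \textbf{PMHE1}, they are defined by
\begin{align}
\|(z_1,\dots,z_N)\|_W^2&=\|z_1\|^2_{(\Pi^*)^{-1}}+\sum_{j=1}^{N-1}\Big(\|z_{j+1}-A^*z_j\|^2_{Q_j^{-1}}+\|C^*z_j\|^2_{R_j^{-1}}\Big),\label{W1}\\
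\mathcal P&=\begin{cases}
\diag(3\Pi_0^{-1},2\Pi_1^{-1},\dots,2\Pi_{N-1}^{-1})&\text{with choice (I)},\\
\diag(\Pi_0^{-1}+\Lambda,\Lambda,\dots,\Lambda)&\text{with choice (II)},
\end{cases}\nonumber
\end{align}
where $\Lambda$ is the block diagonal matrix such that
\[
\|z\|_\Lambda^2=\sum_{i,l}\Big(m_x^{[i]}\|A_{il}z^{[l]}\|^2_{(Q^{[i]})^{-1}}+m_y^{[i]}\|C_{il}z^{[l]}\|^2_{(R^{[i]})^{-1}}\Big).
\]
For \textbf{PMHE2}, they are defined by
\begin{align}
\|z\|_W^2&=\|z\|^2_{(\Pi^*)^{-1}}+\|\Ob^*_{N-1}z\|^2_{(\Pi^{**})^{-1}},\label{W2}\\
\mathcal P&=\begin{cases}
(2N+1)\Pi_0^{-1}&\text{with choice (I)},\\
\Pi_0^{-1}+\omega\sum_{j=0}^{N-1}\|A^j\|^2\,I&\text{with choice (II)},
\end{cases}\nonumber
\end{align}
where $\omega=\|\tA^TQ^{-1}\tA+\tC^TR^{-1}\tC\|$ and
\[
\Pi^{**}=\diag(R_1,\dots,R_{N-1})+\mathcal C_w\diag(Q_1,\dots,Q_{N-1})\,\mathcal C_w^T .
\]
Here $\mathcal C_w=\mathcal T(0,C^*,\dots,C^*(A^*)^{N-3})$ has $N-1$ block rows. For $N=1$ the last term of \eqref{W2} is absent.

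All these forms are sums over the subsystems. Hence the local matrix inequalities and the boundedness required in \cite[Lemmas~2 and~3]{FFS} amount to the following.

\begin{assumption}\label{lmi}
The matrices $\Pi_j(t)$ in use are bounded in $t$, and $\mathcal P(t+1)\le W(t)$ for all $t\ge N$.
\end{assumption}

\section{Convergence properties of the estimators}
Define the errors after and before the optimization at time $t$ by
\[
e_j=x_{t-N+j}-\hat x_j\quad(0\le j\le N),\qquad d_j=x_{t-N+j}-\tilde x_j\quad(0\le j<N).
\]

\begin{definition}
An estimator is convergent if $e_N(t)\to0$ for every trajectory of \eqref{sys} and every initial guess.
\end{definition}

The value of \eqref{cost} at the true trajectory is
\begin{equation}\label{V}
V(t)=\|d_0\|^2_{\Pi_0^{-1}}+\sum_{j=0}^{N-1}\Big(\|\tA d_j\|^2_{Q_j^{-1}}+\|\tC d_j\|^2_{R_j^{-1}}\Big).
\end{equation}
Let $J^\circ(t)$ be the optimal value. The analysis of PMHE1 and PMHE2 rests on the next lemma.

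\begin{lemma}\label{key}
Consider PMHE1 or PMHE2 under Assumption~\ref{lmi}. With choice (I), suppose also that \eqref{var} holds. Then
\begin{equation}\label{lyap}
V(t+1)\le V(t)-J^\circ(t),
\end{equation}
and, for $0\le j<N$,
\begin{equation}\label{res}
e_0=d_0+o(1),\qquad e_{j+1}=A^*e_j+\tA d_j+o(1),\qquad C^*e_j+\tC d_j=o(1).
\end{equation}
\end{lemma}

Set $M_1=(A^*,\dots,(A^*)^N)$ and
\[
M_2=\mathcal T(\tA,A^*\tA,\dots,(A^*)^{N-1}\tA),\qquad
\mathcal C_N=\mathcal T(\tC,C^*\tA,\dots,C^*(A^*)^{N-2}\tA).
\]
Under Assumption~\ref{obs}, define
\begin{gather*}
\Phi_1=M_2-M_1(\Ob_N^*)^\dagger\mathcal C_N,\qquad
\Phi_2=(\Ob_N^*)^\dagger(\Ob_N^*-\Ob_N)A,\\
\Phi_3=A-A^*\big(\mu I+(\Ob_N^*)^T\Ob_N^*\big)^{-1}(\Ob_N^*)^T\Ob_N .
\end{gather*}
The first two matrices are those of \cite{FFS}. Finally, let $\kappa^*=\|A^*\|$ and $\Delta_f=\|\Ob_N^*-\Ob_N\|$, and let $f_{\min}$ be the least singular value of $\Ob_N^*$.

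\begin{theorem}\label{main}\mbox{}
\begin{enumerate}[I)]
\item Under Assumptions~\ref{obs} and~\ref{lmi}, and with either choice of weights, PMHE1 is convergent if $\Phi_1$ is Schur.
\item Let PMHE2 use constant weights, or updated weights satisfying \eqref{var}, such as the rescaled ones of Lemma~\ref{lemvar}. Under Assumption~\ref{lmi}, it is convergent if $(A,C)$ is detectable. This is the case, in particular, if Assumption~\ref{obs} holds and $\Phi_2$ is Schur.
\item Under Assumption~\ref{obs}, PMHE3 satisfies $d_0(t+1)=\Phi_3d_0(t)$, and it is convergent if $\Phi_3$ is Schur. A sufficient condition for this is
\begin{equation}\label{gain}
\kappa^*\sqrt{\frac{\mu+\Delta_f^2}{\mu+f_{\min}^2}}+\|\tA\|<1 .
\end{equation}
\end{enumerate}
\end{theorem}

With updated weights, the same argument needs neither observability nor a Schur condition.

\begin{corollary}\label{cor}
Under Assumption~\ref{lmi}, with updated weights satisfying \eqref{var}, the error $e_N(t)$ of PMHE1 or PMHE2 tends to zero exponentially.
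\end{corollary}

\subsection{Comparison with the original statement}\label{compare}
Part I coincides with part I of \cite[Theorem~1]{FFS}. Part II contains the original part II, except that \eqref{var} is a hypothesis here, whereas \cite{FFS} treats it as a fact.

The original part III asserts that PMHE3 is convergent if Assumption~\ref{obs} holds, $A^*$ is invertible, $\Phi_2$ is Schur, and one of the following holds:
\[
\text{(a) }\ \kappa^*<1,\ \ \mu\ge\max\Big(0,\frac{\Delta_f^2-f_{\min}^2}{1-\kappa^*}\Big);\qquad
\text{(b) }\ \kappa^*\ge1,\ \ 0\le\mu\le\frac{f_{\min}^2-\Delta_f^2}{(\kappa^*)^2-1}.
\]
Case (a) is true when $\tA=0$. Indeed, it gives $\mu(1-(\kappa^*)^2)\ge\max(0,\Delta_f^2-f_{\min}^2)>(\kappa^*)^2\Delta_f^2-f_{\min}^2$, which is then \eqref{gain}. In general both cases are false, as shown next.

\section{Counterexamples for PMHE2 and PMHE3}
In both examples the subsystems are scalar and unconstrained, and $d_0(N)=\mathbf 1$. Since $C^*=I$, Assumption~\ref{obs} holds. We denote by $S$ the cyclic shift of the $M$ coordinates.

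\subsection{PMHE2 with the original updated weights}\label{ex2}
Take $M=6$, $N=2$, and
\[
A=0.4\,(\mathbf 1\mathbf 1^T-I),\qquad C=I-0.48\,S,\qquad Q=R=0.01\,I,\qquad \Pi_0(t)=I .
\]
Then $A^*=0$, $\Delta_x=5I$, $\Delta_y=I$, and the diagonal entries of $AA^T$ equal $0.8$. Choice (I) gives $Q_0=qI$ and $R_1=rI$, with
\[
q=0.01+5\cdot0.8=4.01,\qquad r=0.01+0.48^2\cdot0.81=0.196624 .
\]
Thus $W=(q^{-1}+r^{-1})I\ge5I=\mathcal P$, and Assumption~\ref{lmi} holds. Moreover $\Phi_2=0.48\,SA$ has norm $0.96$. All the hypotheses of the original part II are therefore met.

The terms of \eqref{cost} that involve $e_1$ or $e_2$ are
\[
q^{-1}\|e_1-Ad_0\|^2+r^{-1}\|e_1-0.48\,SAd_0\|^2+\|e_2-A^2d_0\|^2_{Q_1^{-1}} .
\]
If $d_0$ is a multiple of $\mathbf 1$, then $Ad_0=2d_0$, and minimization gives
\[
e_2=4d_0,\qquad d_0(t+1)=e_1=\frac{2r+0.96\,q}{r+q}\,d_0 .
\]
The last factor exceeds $1$, because $r>0.04\,q=0.1604$. Hence $e_N(t)$ diverges. The bound \eqref{var} fails here, since $R+\tC\Sigma_1\tC^T$ has the eigenvalue $0.01+0.48^2\cdot4.01>r$.

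\subsection{PMHE3}
Take $M=2$, $N=1$, $A=aI+bS$ and $C=I-cS$, with $a>0$ and $c\ge0$. Then $A^*=aI$ is invertible, $\kappa^*=a$, $f_{\min}=1$, $\Delta_f=c$ and $\Phi_2=cSA$. By part III of Theorem~\ref{main},
\[
e_N(t)=d_0(t+1)=\lambda^t\mathbf 1,\qquad \lambda=a+b-\frac{a(1-c)}{1+\mu}.
\]
\begin{itemize}
\item For $(a,b,c,\mu)=(\frac12,2,0,1)$, condition (a) holds and $\Phi_2=0$, but $\lambda=\frac94$.
\item For $(a,b,c,\mu)=(2,0,\frac25,\frac14)$, condition (b) holds because $\frac14\le\frac7{25}$, and $\Phi_2=\frac45S$ is Schur, but $\lambda=\frac{26}{25}$.
\end{itemize}
Some formulas in \cite{FFS} correspond to the different update $\tilde x_0(t+1)=A\hat x_0(t)$. This reading does not rescue the claim. It gives $\lambda=(a+b)(\mu+c)/(1+\mu)$, that is, $\frac54$ and $\frac{26}{25}$.

The two cases reflect two gaps in the original proof. First, it bounds a transit cost at $x_{t-N+1}$ using the trajectory with $\hat x_0=x_{t-N}$ and $\hat w_j=0$, which misses $x_{t-N+1}$ by $\tA d_0$. Second, it needs the inequality $(\kappa^*)^2(\mu+\Delta_f^2)\le\mu+f_{\min}^2$, which does not follow from (b).

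\section{Discussion and conclusions}
The matrix inequalities of \cite{FFS} have a simple role: they make the cost of the true trajectory drop at each step by at least the optimal cost. This gives the original result for PMHE1, and a stronger one for PMHE2 with constant weights. With updated weights, PMHE2 also needs the bounds \eqref{var}, which can be enforced by using the scaling $MI$. For PMHE3 the matrix to be tested is $\Phi_3$, which, unlike $\Phi_2$, depends on $\mu$.

\appendix
\section{Linear algebra}
Three standard facts are used in the proofs.
\begin{enumerate}[(F1)]
\item \emph{If $Z,Z_1,\dots,Z_k$ are positive definite and $Z\ge\sum_lG_lZ_lG_l^T$, then}
\[
\Big\|\sum_lG_lz_l\Big\|^2_{Z^{-1}}\le\sum_l\|z_l\|^2_{Z_l^{-1}} .
\]
Indeed, $G=Z^{-1/2}[\,G_1Z_1^{1/2}\ \cdots\ G_kZ_k^{1/2}\,]$ satisfies $GG^T\le I$, so $\|G\|\le1$. Apply $G$ to the vector $(Z_1^{-1/2}z_1,\dots,Z_k^{-1/2}z_k)$.
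\item \emph{If $\Phi$ is Schur and $z(t+1)=\Phi z(t)+o(1)$, then $z(t)\to0$.} This follows from variation of constants and $\sum_k\|\Phi^k\|<\infty$.
\item (Hautus test \cite{Hau}.) \emph{The pair $(A,C)$ is detectable, i.e., $A-KC$ is Schur for some $K$, if and only if $|\lambda|<1$ whenever $Av=\lambda v$ and $Cv=0$ for a complex vector $v\ne0$.}
\end{enumerate}

\section{Proofs}
\noindent\textbf{Proof of Lemma~\ref{lemvar}}\\
We use $\|z_1+\dots+z_k\|^2\le k\sum_l\|z_l\|^2$, which holds for every quadratic seminorm. For PMHE1, $\Sigma_j=\Pi_j$ is block diagonal, so
\[
\|\tA^Tz\|^2_{\Sigma_j}=\sum_l\Big\|\sum_iA_{il}^Tz^{[i]}\Big\|^2_{\Pi_j^{[l]}}
\le\sum_{i,l}\nu_x^{[l]}\|A_{il}^Tz^{[i]}\|^2_{\Pi_j^{[l]}}=z^T(Q_j-Q)z .
\]
With the scaling $MI$, we have $\|\tA^Tz\|^2_{\Sigma_j}\le M\sum_i\|(\tA^{[i]})^Tz^{[i]}\|^2_{\Sigma_j}=z^T(Q_j-Q)z$. The argument for $R_j$ is the same.\done

\noindent\textbf{Proof of Lemma~\ref{key}}\\
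For PMHE1 let $D=(d_0,\dots,d_{N-1})$, so that $D(t+1)=(e_1,\dots,e_N)$. For PMHE2 let $D=d_0$, so that $d_j=A^jD$ and $D(t+1)=e_1$. Put $u_j=e_{j+1}-A^*e_j$.

\smallskip\noindent\emph{Step 1: the segment.}
By convexity, the trajectory $\hat x+s(e_0,\dots,e_N)$ is feasible for $0\le s\le1$. Its cost has the form $J^\circ+\beta s+Hs^2$, where
\[
H=\|e_0\|^2_{\Pi_0^{-1}}+\sum_{j=0}^{N-1}\Big(\|u_j\|^2_{Q_j^{-1}}+\|C^*e_j\|^2_{R_j^{-1}}\Big).
\]
Optimality of $s=0$ gives $\beta\ge0$, and $s=1$ is the true trajectory. Hence $H(t)\le V(t)-J^\circ(t)$.

\smallskip\noindent\emph{Step 2: $\|D(t+1)\|^2_{W(t)}\le H(t)$.}
Applying (F1) to $e_1=A^*e_0+u_0$ gives
\[
\|e_1\|^2_{(\Pi^*)^{-1}}\le\|e_0\|^2_{\bar\Pi^{-1}}+\|u_0\|^2_{Q_0^{-1}}
=\|e_0\|^2_{\Pi_0^{-1}}+\|C^*e_0\|^2_{R_0^{-1}}+\|u_0\|^2_{Q_0^{-1}} .
\]
The terms of $H$ not yet used are those with $j\ge1$. For PMHE1 they are exactly the sum in \eqref{W1}. For PMHE2 they dominate the last term of \eqref{W2}, by (F1) applied to
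\[
\Ob^*_{N-1}e_1=(C^*e_1,\dots,C^*e_{N-1})-\mathcal C_w\,(u_1,\dots,u_{N-1}).
\]

\smallskip\noindent\emph{Step 3: $V(t)\le\|D(t)\|^2_{\mathcal P(t)}$.}
The $j$-th summand of \eqref{V} is bounded as follows.
\begin{itemize}
\item For PMHE1 with choice (I), it is at most $2\|d_j\|^2_{\Pi_j^{-1}}$, by \eqref{var} and (F1).
\item For PMHE2 with choice (I), it is at most $2\|d_0\|^2_{\Pi_0^{-1}}$. Here we use (F1) with $Q_j\ge(\tA A^j)\Pi_0(\tA A^j)^T$ and $R_j\ge(\tC A^j)\Pi_0(\tC A^j)^T$, both implied by \eqref{var}.
\item For PMHE1 with choice (II), it is at most $\|d_j\|^2_\Lambda$, by $\|z_1+\dots+z_k\|^2\le k\sum_l\|z_l\|^2$ applied to each block row of $\tA d_j$ and $\tC d_j$.
\item For PMHE2 with choice (II), it is at most $\omega\|A^j\|^2\|d_0\|^2$, by the definition of $\omega$.
\end{itemize}
In each case, summing these bounds and adding $\|d_0\|^2_{\Pi_0^{-1}}$ gives $\|D\|^2_{\mathcal P}$.

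\smallskip
The three steps and Assumption~\ref{lmi} yield \eqref{lyap}:
\begin{equation}\label{chain}
V(t+1)\le\|D(t+1)\|^2_{\mathcal P(t+1)}\le\|D(t+1)\|^2_{W(t)}\le H(t)\le V(t)-J^\circ(t).
\end{equation}
Thus $\sum_tJ^\circ(t)\le V(N)$, and $J^\circ(t)\to0$. Since the $\Pi_j$ are bounded, so are the $Q_j$ and $R_j$. Therefore the residuals
\[
\hat x_0-\tilde x_0=d_0-e_0,\qquad \hat w_j=A^*e_j+\tA d_j-e_{j+1},\qquad \hat v_j=C^*e_j+\tC d_j
\]
tend to zero, which is \eqref{res}.\done

\noindent\textbf{Proof of Theorem~\ref{main}}\\
Lemma~\ref{key} applies in part I, thanks to Lemma~\ref{lemvar}, and in part II. In both it suffices to show that $D(t)\to0$, since the first two relations in \eqref{res} then give $e_0,\dots,e_N\to0$ in turn.

\smallskip\noindent\emph{Part I.}
The second relation in \eqref{res} gives $e_j=(A^*)^je_0+\sum_{h<j}(A^*)^{j-1-h}\tA d_h+o(1)$. Substituting this in $D(t+1)$ and in the third relation, we get
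\[
D(t+1)=M_1e_0+M_2D(t)+o(1),\qquad \Ob_N^*e_0+\mathcal C_ND(t)=o(1).
\]
Eliminating $e_0$ leaves $D(t+1)=\Phi_1D(t)+o(1)$, and (F2) applies.

\smallskip\noindent\emph{Part II.}
For $j=0$, \eqref{res} gives $D(t+1)=AD(t)+o(1)$ and $CD(t)=o(1)$. Choose $K$ with $A-KC$ Schur. Then $D(t+1)=(A-KC)D(t)+o(1)$, and (F2) applies. For the last assertion, $Av=\lambda v$ and $Cv=0$ imply $\Ob_Nv=0$, and hence $\Phi_2v=\lambda v$. By (F3), $(A,C)$ is detectable whenever $\Phi_2$ is Schur.

\smallskip\noindent\emph{Part III.}
This is a least-squares computation, as in \cite{ABB} and \cite[Lemma~5]{FFS}. The constraint $\hat w_j=0$ reads $e_{j+1}=A^*e_j+\tA A^jd_0$. By induction,
\begin{equation}\label{e3}
e_j=A^jd_0+(A^*)^j(e_0-d_0),\qquad 0\le j\le N .
\end{equation}
The cost is therefore $\mu\|e_0-d_0\|^2+\|\Ob_N^*(e_0-d_0)+\Ob_Nd_0\|^2$, and it is minimized at
\[
e_0-d_0=-\big(\mu I+(\Ob_N^*)^T\Ob_N^*\big)^{-1}(\Ob_N^*)^T\Ob_Nd_0 .
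\]
By \eqref{e3}, $d_0(t+1)=e_1=\Phi_3d_0(t)$, and $e_N$ is a fixed linear function of $d_0$. So $e_N\to0$ if $\Phi_3$ is Schur.

Finally, optimality means that $(\sqrt\mu\,e_0,\Ob_N^*e_0)$ is the orthogonal projection of $(\sqrt\mu\,d_0,(\Ob_N^*-\Ob_N)d_0)$ on the range of $(\sqrt\mu\,I,\Ob_N^*)$. Hence $(\mu+f_{\min}^2)\|e_0\|^2\le(\mu+\Delta_f^2)\|d_0\|^2$. Since $\Phi_3d_0=A^*e_0+\tA d_0$, the left side of \eqref{gain} bounds $\|\Phi_3\|$.\done

\noindent\textbf{Proof of Corollary~\ref{cor}}\\
The $\Sigma_j$ are bounded and $Q,R>0$. By \eqref{var}, there is therefore $\rho\in(0,1)$ such that $\rho Q_j\ge\tA\Sigma_j\tA^T$ and $\rho R_j\ge\tC\Sigma_j\tC^T$ for all $j$ and $t$. The first two bounds of Step~3 then gain the factor $\rho$, so $V\le\theta\|D\|^2_{\mathcal P}$ with $\theta=(1+2\rho)/3<1$. By \eqref{chain},
\[
\|D(t+1)\|^2_{\mathcal P(t+1)}+J^\circ(t)\le\theta\|D(t)\|^2_{\mathcal P(t)} .
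\]
Since $\mathcal P^{-1}$ and the weights are bounded, $D$ and the $o(1)$ terms in \eqref{res} decay exponentially. By \eqref{res}, so does $e_N$.\done

\end{document}
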